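# RANDOMIZED UNIVERSAL PORTFOLIOS FOR CONTINUOUSLY TRADED TARGET CLASSES

Claude

*Autonomous unpublished manuscript*

An investor who trades $n$ times a period for $T$ periods wishes to match the best continuously traded strategy in a $d$-dimensional linear target class. Cross and Barron (2003) bounded the ratio of the two wealths by $CT^{d/2}\exp\{\alpha T/n^{1/2-\varepsilon}\}$. We give a closed-form portfolio with randomized trading times that makes $O(nT)$ trades and lowers the exponent to order $T\log^2 n/n$. For large $n$ the bound holds with high probability, and for the expected log ratio, on each fixed continuous price path satisfying regularity conditions weaker than theirs. Short sales are allowed and prices are observed between trades. On our class of paths, with a large enough regularity constant, this order is optimal, while the optimal order for deterministic strategies is $T\log n/\sqrt n$. On that class, a worst-case expected log ratio of $\frac d2\log T+O(1)$ therefore takes order $T^2\log^2T$ trades with randomization and order $T^3\log^2T$ trades without it.

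KEY WORDS: universal portfolios, discrete rebalancing, minimax regret, multilevel sampling

## 1. INTRODUCTION

Consider an investor whose rival has two advantages. The rival chooses a strategy from a target class after seeing all prices, and the rival trades continuously. The investor must act without foresight and can place only finitely many trades. The theory of universal portfolios shows that the first advantage is worth only a polynomial factor in wealth. This paper determines what the second is worth.

Cover (1991) introduced universal portfolios for the constant rebalanced class. Jamshidian (1992) carried them to continuous time, and Cover and Ordentlich (1996) added finitely many states of side information. Cross and Barron (2003) treated continuously traded classes whose stock proportions $A(s)\theta$ are linear in $\theta\in\mathbf R^d$ and depend on general side information $s$. Write $W_T^*$ for the best wealth in such a class after $T$ periods. Their main result, Theorem 5.1, concerns an easily computed portfolio traded at $n$ equally spaced times per period. On regular price paths, for each $\varepsilon>0$ and large $n$, its wealth satisfies

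$$
\frac{W_T^*}{\widehat W_T}\le CT^{d/2}\exp\{\alpha T/n^{1/2-\varepsilon}\}.\tag{1.1}
$$

They deduce a ratio of order $T^{d/2}$ from $T^{3+\delta}$ trades in all, for any $\delta>0$.

Efficient algorithms have advanced considerably since then. Hazan, Agarwal, and Kale (2007) obtained logarithmic regret with Newton steps, and Hazan and Kale (2009) bounded the regret by the variation of the returns. For arbitrary returns, Jézéquel, Ostrovskii, and Gaillard (2022) reached the optimal order with a fast algorithm, and Jouanne, Santoni, and Scullin (2026) did so at a cost per round independent of the horizon. Bhatt, Ryu, and Kim (2023) treated other classes with continuous side information. In these works the target trades on the investor's own dates, so the exponential factor in (1.1) is not addressed. In the model-free results of Cuchiero, Schachermayer, and Wong (2019) and Chiu (2024) on continuously traded targets, the investor trades continuously too. Discretization of a given strategy has been studied in stochastic models by Fukasawa (2011), Gobet and Landon (2014), and Ando and Fukasawa (2023), and pathwise by Allan et al. (2025). We know of no earlier improvement on the power $1/2$ in (1.1).

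We have two aims. The first is to improve that power to $1$. Under path conditions weaker than those of Cross and Barron, and for large $n$, we construct a portfolio with $O(nT)$ trades such that

$$
\frac{W_T^*}{\widehat W_T}\le \frac C\delta\,T^{d/2}\exp\Big\{CT\,\frac{\log^2n}{n}\Big\}\tag{1.2}
$$

for all large $T$, with probability at least $1-\delta-e^{-\sqrt n}$. The price path is fixed, and the probability refers only to the investor's own random numbers. This portfolio reads $n^2$ prices per period and keeps a stop order. A simpler version has the same order of arithmetic cost as that of Cross and Barron and satisfies (1.2) with $\log^4 n$ in place of $\log^2n$.

The second aim is to show that, on our class of paths, no better order is possible and randomization is necessary. We prove a lower bound of order $T\log^2n/n$ for all strategies with $nT$ trades. For deterministic strategies we prove upper and lower bounds of order $T\log n/\sqrt n$. The lower bounds add to the usual $\frac d2\log T$, and they allow continuous observation, arbitrary stopping times, and unlimited computation. Thus no deterministic algorithm can match (1.2) on this class, whatever dates it is run on.

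The construction writes the gain from frequent rebalancing as a sum of short round trips, by the dyadic refinement of Riemann sums familiar from Young (1936) integration. It then executes a random sample of these round trips at enlarged size. The sampling idea is that of multilevel Monte Carlo, due to Heinrich (1998) and Giles (2008), in the unbiased and stratified forms of Rhee and Glynn (2015) and Vihola (2018). Our saving parallels Giles's reduction of simulation cost from $\varepsilon^{-3}$ to $\varepsilon^{-2}\log^2\varepsilon$. Here the estimator has to be realized as the wealth of a self-financing strategy.

Randomization is also known to help online learners with a switching budget (Altschuler and Talwar 2018; Sherman and Koren 2021). Those results count changes of decision, whereas even an unchanged portfolio requires trades to maintain it. Our randomized lower bound hides a signal on many time scales, an idea used for bandits with switching costs by Dekel et al. (2014).

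## 2. PRELIMINARIES

### 2.1. Target Classes and Strategies

There are $m$ stocks with positive continuous prices $p_{t,j}$, and cash with $p_{t,0}=1$. Put $Z_t=(\log p_{t,1},\dots,\log p_{t,m})'$. Period $\tau$ is the interval $[\tau-1,\tau]$. At its start, the side information determines an $m\times d$ matrix $A_\tau=A(s_{\tau-1})$. We call the path $Z$ together with the sequence $(A_\tau)$ a *market*.

For $\nu=1,2,4,\dots$ let

$$
r_k^{(\nu)}=Z_{k/\nu}-Z_{(k-1)/\nu},\qquad K_\tau^{(\nu)}=\sum_{k=\nu(\tau-1)+1}^{\nu\tau}r_k^{(\nu)}r_k^{(\nu)\prime},\qquad K_\tau=\lim_{\nu\to\infty}K^{(\nu)}_\tau .
$$

Target strategy $\theta\in\mathbf R^d$ continuously maintains the stock proportions $A_\tau\theta$ during period $\tau$. All initial wealths are one. As in Cross and Barron (2003, Theorem 4.1), the wealth of this strategy is

$$
W_T(\theta)=\exp\{\theta'v_T-\tfrac12\theta'\Omega_T\theta\},\tag{2.1}
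$$

where

$$
v_T=\sum_{\tau\le T}A_\tau'\big(Z_\tau-Z_{\tau-1}+\tfrac12\operatorname{diag}K_\tau\big),\qquad \Omega_T=\sum_{\tau\le T}A_\tau'K_\tau A_\tau .
$$

We take (2.1) as the definition of the target and set $W_T^*=\sup_\theta W_T(\theta)$.

The investor uses a self-financing strategy whose holdings change only at stopping times, finitely many in each bounded interval. Each such time counts as one *trade*. Short sales and borrowing are allowed, and there are no transaction costs. Decisions may depend on all prices and side information to date, and on a private random seed. The market is fixed before the seed is drawn. A strategy is *deterministic* if it ignores the seed. Its *regret* is $\log(W_T^*/\widehat W_T)$, taken to be $+\infty$ if its wealth $\widehat W$ reaches zero by time $T$.

### 2.2. Universality Conditions

Let $\omega(\nu)=(1+\log\nu)/\sqrt\nu$. Define $L_\tau\in[1,\infty]$ as the least number such that

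$$
\|r_k^{(\nu)}\|\le L_\tau\,\omega(\nu),\qquad \|K_\tau^{(\nu)}-K_\tau\|\le L_\tau^2\,\omega(\nu)\tag{2.2}
$$

for every $\nu=1,2,4,\dots$ and every increment in period $\tau$. Given $L\ge1$, let $\mathcal X_L$ be the set of markets satisfying the following conditions for all positive integers $t$.

1. $\sum_{\tau\le t}L_\tau^{12}\le Lt$.
2. $\|A_t\|\le L$.
3. $\lambda_{\min}(I+\Omega_t)\ge t/L$.

These conditions follow from those of Cross and Barron (2003, Section 5.1.1). Their conditions 1 and 4 bound $L_\tau$ uniformly in $\tau$, their condition 5 gives our second condition, and their conditions 6 and 7 give our third. A uniform bound on $L_\tau$ excludes almost every Brownian path. The averaged bound does not.

LEMMA 2.1. *Let $Z$ be an Itô process with bounded drift and diffusion coefficients. Then condition 1 fails with probability at most $C/L^2$, where $C$ depends only on $m$ and the bound on the coefficients.*

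*Proof.* See the Appendix. □

Elsewhere, $C$ and $c$ denote positive constants that depend only on $m,d,L$ and may change from line to line.

DEFINITION 2.1. The *minimax regret with $n$ trades per period* is

$$
\mathcal R^{\rm ran}(T,n)=\inf\ \sup_{\mathcal X_L}\ \mathbf E\log\frac{W_T^*}{\widehat W_T}.
$$

The infimum is over strategies whose expected number of trades in $[0,T)$ is at most $nT$ on every market in $\mathcal X_L$. We write $\mathcal R^{\rm det}(T,n)$ when it is restricted to deterministic strategies.

## 3. A RANDOMIZED UNIVERSAL PORTFOLIO

### 3.1. Rebalancing as a Sum of Round Trips

Fix $n=2^J$ and $M\in\{n,n^2\}$. Divide time into *blocks* of length $1/n$, and divide each block into *ticks* of length $1/M$. The tick endpoints interior to a block are its *nodes*. Each node $t$ is an odd multiple of exactly one number $h=h(t)\in\{1/(2n),1/(4n),\dots,1/M\}$, which we call its *level*. Put

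$$
r_-(t)=Z_t-Z_{t-h},\qquad r_+(t)=Z_{t+h}-Z_t .
$$

There are $J$ levels when $M=n^2$, and there are no nodes when $M=n$.

Consider a block $[t_0,t_1]$ and a portfolio $b=(b_0,\dots,b_m)$ with $\sum_j b_j=1$. Define

$$
V_s=\sum_{j=0}^m b_j\frac{p_{s,j}}{p_{t_0,j}},\qquad P_{s,j}=\frac{p_{s,j}}{p_{t_0,j}V_s},\qquad \phi_{s,j}=\frac{b_j}{P_{s,j}} .
$$

Thus $V$ is the value of the fund that buys $b$ at $t_0$ and holds it. The vector $P$ lists the normalized asset prices in units of this fund, and $b'P_s=1$.

The *round trip* at node $t$ buys the amounts $\phi_t-\phi_{t-h}$ of the normalized assets, paying in units of the fund, and converts them back into the fund at $t+h$. It takes two trades. Its gain by time $s\ge t$, in units of the fund, is

$$
g_s(t)=(\phi_t-\phi_{t-h})'(P_{\min(s,t+h)}-P_t).
$$

Write $g(t)=g_{t_1}(t)$ and $G=\sum_t g(t)$. The following lemma says that the fund and all its round trips together capture the log return of rebalancing at every tick.

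LEMMA 3.1. *For a tick $[s,s^+]$ let $x_{s,j}=p_{s^+,j}/p_{s,j}$. If $V$ and all the numbers $b'x_s$ are positive on the block, then*

$$
G=\sum_{\rm ticks}\phi_s'(P_{s^+}-P_s),\qquad \sum_{\rm ticks}\log(b'x_s)\le\log V_{t_1}+G.\tag{3.1}
$$

*Proof.* The Riemann sum for the partition $\{t_0,t_1\}$ is $b'(P_{t_1}-P_{t_0})=0$. Insert the nodes level by level, the coarsest first. Inserting $t$ between $t-h$ and $t+h$ raises the sum by exactly $g(t)$, which proves the identity. For the inequality, sum the relations

$$
\phi_s'(P_{s^+}-P_s)=\frac{V_s\,b'x_s}{V_{s^+}}-1\ge\log (b'x_s)-\log\frac{V_{s^+}}{V_s}.\qquad\square
$$

### 3.2. Definition and Main Theorem

The portfolio has one further parameter $\kappa\in\{0,1\}$. Start with $H_0=I$ and $\widehat v_0=\psi_0=0$. In block $i$, which lies in period $\tau$, carry out the following steps. All random draws are independent.

1. *Rebalance.* At $t_0$, move to the portfolio $b$ with stock proportions $A_\tau\psi_{i-1}$.

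2. *Sample round trips.* Give node $t$ the weight
$$
w(t)=\frac{2n}{J}\big(h(t)+\kappa\|r_-(t)\|^2\big).\tag{3.2}
$$
Lay intervals of lengths $w(t)$ end to end from the origin, in order of time. Draw $U_q$ uniformly from $[q,q+1)$ for $q=0,1,\dots$, and let $\xi(t)$ count the draws in the interval of node $t$. This number is known at time $t$. Execute the round trip at $t$ in the amount $\widehat W_{t_0}\xi(t)/w(t)$. The wealth within the block is then
$$
\widehat W_s=\widehat W_{t_0}V_s(1+\widehat G_s),\qquad \widehat G_s=\sum_{t\le s}\frac{\xi(t)}{w(t)}g_s(t).\tag{3.3}
$$

3. *Stop.* If $V_s$ or $1+\widehat G_s$ falls to $1/2$, hold only cash for the rest of the block.

4. *Update.* Let $r_i=Z_{t_1}-Z_{t_0}$, and let $\rho_i$ be the increment of $Z$ over one uniformly chosen tick of the block. Put $\widehat Q_i=(M/n)\rho_i\rho_i'$ and
$$
H_i=H_{i-1}+A_\tau'\widehat Q_iA_\tau,\qquad \widehat v_i=\widehat v_{i-1}+A_\tau'\big(r_i+\tfrac12\operatorname{diag}\widehat Q_i\big),\qquad \psi_i=H_i^{-1}\widehat v_i.\tag{3.4}
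$$

Formula (3.4) is the Gaussian posterior mean of Cross and Barron, with a sampled covariance in place of theirs. The portfolio needs no knowledge of $T$ or $L$. We consider three versions and assign a rate $e_n$ to each.

| Version | $M$ | $\kappa$ | $e_n$ |
|---|---|---|---|
| Monitored | $n^2$ | $1$ | $\log^2n/n$ |
| Calendar | $n^2$ | $0$ | $\log^4n/n$ |
| Plain | $n$ | not used | $\log n/\sqrt n$ |

The plain version is deterministic. It is the Cross–Barron portfolio for a standard normal prior, with a stop order added.

THEOREM 3.1. *There are constants $C$ and $n_0$, depending only on $m,d,L$, such that the following statements hold for each version, each power of two $n\ge n_0$, and each market in $\mathcal X_L$.*

*(a) The wealth stays positive, and for every positive integer $T$ there are at most $CnT$ trades in $[0,T)$.*

*(b) For $0<\delta<1$, with probability at least $1-\delta-e^{-\sqrt n}$,*

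$$
\frac{W_T^*}{\widehat W_T}\le\frac C\delta\,T^{d/2}\exp\{CTe_n\}\qquad\text{for all integers }T\ge2L .
$$

*(c) For every integer $T\ge 2L$,*

$$
\mathbf E\log\frac{W_T^*}{\widehat W_T}\le\frac d2\log T+C+CTe_n .
$$

*Proof.* See the Appendix. □

To see where the rate comes from, note that each level receives about $n/J$ round trips per period. A round trip of level $h$ typically gains or loses about $h$, and it is enlarged by about $J/(nh)$. Each executed round trip therefore contributes variance about $J^2/n^2$, for a total of $J^2/n$ per period. Since the sample is unbiased, the loss in expected log wealth is of the order of this variance.

### 3.3. Note on Computation

The update of $H_i$ has rank one. By the Sherman–Morrison formula, steps 1 and 4 take $O(md+d^2)$ operations per block.

In the calendar version the weights in a block sum to one. Exactly one round trip is made, at a uniformly chosen node of a uniformly chosen level, and this node can be drawn in advance. Apart from the stop order, a block needs at most three trades, six price readings, and $O(md+d^2)$ operations. Under the conditions of Cross and Barron the stop order can be omitted in part (b). Indeed, $L_\tau$ is then bounded, so by Lemma A.2 the stop is never reached on the event used in the proof, once $n$ is large.

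The monitored version also reads prices at each tick and spends $O(m)$ operations there to compute (3.2).

## 4. THE NUMBER OF TRADES REQUIRED

We now show that the monitored version has the optimal rate among all strategies, and that the plain version has the optimal rate among deterministic ones.

THEOREM 4.1. *There is an absolute constant $L_0$ with the following property. For all $m,d\ge1$ and $L\ge\max(L_0,d)$, there are $c,C,n_1>0$ such that, for all integers $T\ge2L$ and $n\ge n_1$,*

$$
cT\frac{\log^2n}{n}-C\ \le\ \mathcal R^{\rm ran}(T,n)-\frac d2\log T\ \le\ CT\frac{\log^2n}{n}+C,\tag{4.1}
$$

$$
cT\frac{\log n}{\sqrt n}-C\ \le\ \mathcal R^{\rm det}(T,n)-\frac d2\log T\ \le\ CT\frac{\log n}{\sqrt n}+C.\tag{4.2}
$$

*Proof.* See the Appendix. □

Both lower bounds use the fact that the proportion held in a stock moves with its price between trades. Against a deterministic investor, the market can compute this proportion and drift against it. Against a randomized investor, we use a market of unit volatility and bounded drift that reverts slightly to its mean on each of about $\log n$ time scales. Continuous rebalancing profits on all these scales at once, whereas one trade can in effect exploit only one of them.

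COROLLARY 4.1. *In the setting of Theorem 4.1, let $n=n(T)\ge n_1$ and $T\to\infty$. Then $\mathcal R^{\rm ran}(T,n)=\frac d2\log T+O(1)$ if and only if the budget $nT$ is eventually at least a positive multiple of $T^2\log^2T$. The same statement holds for $\mathcal R^{\rm det}$ with $T^3\log^2T$.*

*Proof.* By (4.1), the first property holds exactly when $T\log^2n/n$ is bounded. Boundedness forces $n\ge c'T$, and hence $n\ge c''T\log^2T$ for large $T$. The converse holds because $\log^2n/n$ is eventually decreasing. For (4.2), apply the same argument with $T^2$ in place of $T$. □

## 5. CONCLUSION

Randomizing the trading times lowers the exponent in the Cross–Barron bound from $T/n^{1/2-\varepsilon}$ to order $T\log^2n/n$. The factor $T^{d/2}$ and the closed-form update are retained, and the path conditions are relaxed to admit Itô prices with bounded coefficients and nondegenerate $\Omega_T$. On the resulting class, for large $L$, the cost of discrete trading is determined up to constants, with and without randomization.

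The improvement has a price. It holds with high probability or in expectation rather than surely, and it requires that prices do not react to the investor's random choices. We count trades rather than their volume, and the round trips may involve short sales. The constants depend on $m$, $d$, and $L$. Finally, the upper bounds apply to every market allowed by Cross and Barron, but the lower bounds are proved for $\mathcal X_L$ and are not claimed for their smaller class.

## APPENDIX: PROOFS

### A.1 Proof of Lemma 2.1

Work conditionally on the information $\mathcal F_{\tau-1}$ at the start of period $\tau$. Since the coefficients are bounded,

$$
\mathbf P\big(\|r_k^{(\nu)}\|>x\,\omega(\nu)\big)\le C\exp\{-cx^2(1+\log\nu)^2\}.
$$

A union bound over the $\nu$ increments and over dyadic $\nu$ shows that $\sup_{\nu,k}\|r_k^{(\nu)}\|/\omega(\nu)$ has a Gaussian tail.

By Itô's formula, $K_\tau^{(\nu)}-K_\tau$ is the sum of $\int_{\tau-1}^\tau(Z_s-Z_{\lfloor\nu s\rfloor/\nu})\,dZ_s'$ and its transpose. The Burkholder–Davis–Gundy inequality gives $\mathbf E\|K_\tau^{(\nu)}-K_\tau\|^{12}\le C\nu^{-6}$. As $(1+\log\nu)^{-12}$ is summable over dyadic $\nu$, we obtain $\mathbf E[L_\tau^{24}\mid\mathcal F_{\tau-1}]\le C$.

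The martingale $S_t=\sum_{\tau\le t}(L_\tau^{12}-\mathbf E[L_\tau^{12}\mid\mathcal F_{\tau-1}])/\tau$ therefore has bounded second moments. Summation by parts gives $t^{-1}\sum_{\tau\le t}L_\tau^{12}\le C+2\sup_k|S_k|$. Doob's inequality finishes the proof. □

### A.2 Proof of Theorem 3.1

Fix a market in $\mathcal X_L$ and take $n$ large. We write $i\in\tau$ when block $i$ lies in period $\tau$. Let $Q_i=\sum\rho\rho'$, summed over the increments $\rho$ of $Z$ on the ticks of block $i$. Then $\mathbf E\widehat Q_i=Q_i$ and $\sum_{i\in\tau}Q_i=K_\tau^{(M)}$.

Taking $\nu=1$ in (2.2) gives $\|K_\tau\|\le2L_\tau^2$. Hence (2.2) yields, for all dyadic $\nu$ and all $i\in\tau$,

$$
\operatorname{tr}K_\tau^{(\nu)}\le CL_\tau^2,\qquad \|r_i\|^2+\operatorname{tr}Q_i+\operatorname{tr}\widehat Q_i\le CL_\tau^2\frac{\log^2n}{n}.\tag{A.1}
$$

By dyadic expansion and continuity, on any dyadic interval of length $1/\nu$ in period $\tau$,

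$$
\operatorname{osc}Z\le2L_\tau\sum_{j\ge0}\omega(2^j\nu)\le CL_\tau\omega(\nu).\tag{A.2}
$$

Since $L_\tau\ge1$, condition 1 also bounds the sums of all lower powers of $L_\tau$. In particular, $\|v_T\|+\|\Omega_T\|\le CT$. For $T\ge2L$ we have $\lambda_{\min}(\Omega_T)\ge T/(2L)$. The maximizer $\theta_T^*$ of (2.1) thus satisfies

$$
\|\theta_T^*\|\le C,\qquad \log W_T^*\le CT.\tag{A.3}
$$

For $i\in\tau$ define

$$
f_i(\theta)=\theta'A_\tau'(r_i+\tfrac12\operatorname{diag}Q_i)-\tfrac12\theta'A_\tau'Q_iA_\tau\theta,
$$

and define $\widehat f_i$ in the same way with $\widehat Q_i$ in place of $Q_i$. In every version $\omega(M)\le Ce_n$, so

$$
\log W_T^*\le\sum_{i\le nT}f_i(\theta_T^*)+CTe_n.\tag{A.4}
$$

The first lemma bounds the cost of learning $\theta$. It uses the log-determinant argument of online least squares (see Azoury and Warmuth 2001).

LEMMA A.1. *There are a constant $R=R(m,d,L)$ and an event $\mathcal G$ of probability at least $1-e^{-\sqrt n}$ on which $\|\psi_i\|\le R$ for all $i$ and, for all $T\geq1$ and all $\theta$,*

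$$
\sum_{i\le nT}\big(\widehat f_i(\theta)-\widehat f_i(\psi_{i-1})\big)\le\frac{\|\theta\|^2}2+\frac d2\log T+C+\frac{CT}n .
$$

*Proof.* Put $\eta=n^{-1/5}$. Let $\mathcal G$ be the event that, for all integers $t\ge1$,

$$
\Big\|\sum_{\tau\le t}\sum_{i\in\tau}A_\tau'(\widehat Q_i-Q_i)A_\tau\Big\|\le\eta t,\qquad \sum_{i\le nt}\operatorname{tr}(\widehat Q_i-Q_i)\le\eta t.
$$

The summands are independent and centered. By (A.1), the squared ranges of each entry add up to at most $Ct\log^4n/n$. Hoeffding's inequality gives

$$
\mathbf P(\mathcal G^c)\le C\sum_{t\ge1}\exp\{-c\,t\,n^{3/5}/\log^4n\}\le e^{-\sqrt n}.
$$

Work on $\mathcal G$, and put $\Gamma_t=I+\Omega_t$ with $\Gamma_0=I$. Then $\|H_{nt}-\Gamma_t\|\le C\eta t$. Since $H_i$ increases with $i$, condition 3 gives, for $i\in\tau$,

$$
H_i^{-1}\preceq(1+C\eta)\Gamma_{\tau-1}^{-1},\qquad\|\Gamma_{\tau-1}^{-1}\|\le C/\tau.\tag{A.5}
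$$

By (A.1), (A.2) with $\nu=1$, and the second inequality defining $\mathcal G$, we have $\|\widehat v_i\|\le C\tau$. Hence $\psi_i$ is bounded by a constant $R$.

The quadratic $F_i(\theta)=\sum_{l\le i}\widehat f_l(\theta)-\|\theta\|^2/2$ has Hessian $-H_i$ and maximizer $\psi_i$. Its gradient at $\psi_{i-1}$ is $\gamma_i=\nabla\widehat f_i(\psi_{i-1})$. Therefore

$$
F_i(\psi_i)=F_{i-1}(\psi_{i-1})+\widehat f_i(\psi_{i-1})+\tfrac12\gamma_i'H_i^{-1}\gamma_i .
$$

Thus the sum in the lemma is at most $\frac12\|\theta\|^2+\frac12\sum_{i\le nT}\gamma_i'H_i^{-1}\gamma_i$.

By (A.1), $\|\gamma_i-A_\tau'r_i\|\le CL_\tau^2\log^2n/n$. With $B_\tau=A_\tau'K_\tau A_\tau$, it follows that

$$
\Big\|\sum_{i\in\tau}\gamma_i\gamma_i'-B_\tau\Big\|\le CL_\tau^4\,\omega(n)\log^2n\le C\eta L_\tau^4.
$$

Now use (A.5), and apply $x\le\log(1+x)+x^2/2$ to the eigenvalues of $\Gamma_{\tau-1}^{-1}B_\tau$, which lie in $[0,CL_\tau^2/\tau]$. This gives

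$$
\sum_{i\in\tau}\gamma_i'H_i^{-1}\gamma_i\le\operatorname{tr}(\Gamma_{\tau-1}^{-1}B_\tau)+\frac{C\eta L_\tau^4}\tau\le\log\frac{\det\Gamma_\tau}{\det\Gamma_{\tau-1}}+CL_\tau^4\Big(\frac1{\tau^2}+\frac\eta\tau\Big).
$$

By condition 1 and summation by parts, the total over $\tau\le T$ is at most $d\log T+C+C\eta\log T$. Finally, $\eta\log T\le\eta\log n+T/n\le C+T/n$. □

The second lemma bounds the cost of sampling. Write

$$
\widehat f_i(\theta)-f_i(\theta)=\langle N_i,\Theta(\theta)\rangle,
$$

where $\Theta(\theta)=(\theta,-\theta\theta')\in\mathbf R^{d+d^2}$ and

$$
N_i=\tfrac12\big(A_\tau'\operatorname{diag}(\widehat Q_i-Q_i),\ A_\tau'(\widehat Q_i-Q_i)A_\tau\big).
$$

By (A.3), all the points $\Theta(\theta_T^*)$ with $T\ge 2L$ lie in a cube that depends only on $m,d,L$. Let $\Pi_i$ be the factor by which the investor's wealth changes over block $i$. The stop order ensures $\Pi_i\ge1/4$. For $z$ in the cube, put

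$$
D_i(z)=f_i(\psi_{i-1})-\log\Pi_i+\langle N_i,\Theta(\psi_{i-1})-z\rangle .
$$

Call block $i\in\tau$ *regular* if $L_\tau\le n^{1/5}$ and $\|\psi_{i-1}\|\le R$. Since the market is fixed, regularity depends only on the draws of earlier blocks. Let $\mathbf E_i$ denote expectation given those draws.

LEMMA A.2. *The stop is not reached in a regular block. Moreover, there are nonrandom numbers $\epsilon_i\ge0$ with $\sum_{i\in\tau}\epsilon_i\le CL_\tau^4e_n$ such that $\mathbf E_i\exp D_i(z)\le\exp\epsilon_i$ for every regular block and every $z$ in the cube.*

*Proof.* In a regular block $b$ is bounded, and by (A.2) the oscillation of $Z$ is at most $Cn^{1/5}\omega(n)$, which tends to zero. Hence $V_s$ and all the $b'x_s$ lie in $[3/4,5/4]$. Also $P_s$, $\log P_s$, and $\phi_s$ are Lipschitz functions of $Z_s$, with constant $C$. It follows that

$$
|g(t)|\le C\|r_-(t)\|\,\|r_+(t)\|,\qquad |g_s(t)|\le CL_\tau^2h(t)\log^2n .
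$$

When $M=n^2$, the numbers $h(t)$ in a block sum to $J/(2n)$. The number of sampled round trips is therefore at most $1+\sum_tw(t)\le CL_\tau^2\log^2n$. Each contributes at most $CL_\tau^2\log^3n/n$ to $|\widehat G_s|$. Thus

$$
|\widehat G_s|\le CL_\tau^4\log^5n/n\le1/4,
$$

and the stop is not reached. So $\Pi_i=V_{t_1}(1+\widehat G)$, where $\widehat G=\widehat G_{t_1}$. When $M=n$, the same holds with $G=\widehat G=0$.

Let $\Lambda$ be the step function equal to $g(t)/w(t)$ on the interval of node $t$, and to zero elsewhere. Then $\widehat G=\sum_q\Lambda(U_q)$ is a sum of independent terms. Hence

$$
\mathbf E_i\widehat G=\int\Lambda=G,\qquad \operatorname{Var}_i\widehat G\le\int\Lambda^2\le C\Sigma_i,\qquad \Sigma_i:=\sum_t\frac{\|r_-(t)\|^2\|r_+(t)\|^2}{w(t)}.
$$

In the monitored version $\|r_-\|^2/w\le J/(2n)$. In the calendar version $\|r_-\|^2/w\le CL_\tau^2J\log^2n/n$. At each of the $J$ levels, the sum of $\|r_+\|^2$ over the period is at most $CL_\tau^2$ by (A.1). In every version, therefore,

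$$
\sum_{i\in\tau}\Sigma_i\le CL_\tau^4e_n.\tag{A.6}
$$

Next we bound $G$. Expanding $P_{s^+,j}/P_{s,j}-1$ in terms of its logarithm in the first part of (3.1) gives

$$
G=\sum_jb_j\log P_{t_1,j}+O(\operatorname{tr}Q_i).
$$

Since $\sum_jb_j(P_{t_1,j}-1)=0$, the first term is $O(\|r_i\|^2)$. Thus $|G|\le Cq_i$, where $q_i=\|r_i\|^2+\operatorname{tr}Q_i$. By (A.1) and (2.2),

$$
\sum_{i\in\tau}\big(q_i^2+\mathbf E\|\widehat Q_i\|^2\big)\le CL_\tau^2\frac{\log^2n}n\sum_{i\in\tau}q_i\le CL_\tau^4e_n,\qquad \sum_{\text{ticks in }\tau}\|\rho\|^3\le CL_\tau^3\omega(M).\tag{A.7}
$$

Write $\widetilde b=A_\tau\psi_{i-1}$. On a tick with increment $\rho$, Taylor's formula gives

$$
\log (b'x_s)=\widetilde b'\rho+\tfrac12\widetilde b'\operatorname{diag}(\rho\rho')-\tfrac12(\widetilde b'\rho)^2+O(\|\rho\|^3).
$$

Summing over the block and using Lemma 3.1, we get $f_i(\psi_{i-1})\le\log V_{t_1}+G+C\sum\|\rho\|^3$. Since $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$,

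$$
\mathbf E_i\frac{e^{f_i(\psi_{i-1})}}{\Pi_i}\le e^{G+C\sum\|\rho\|^3}\big(1-G+2G^2+C\Sigma_i\big)\le\exp\Big\{C\Big(\sum\|\rho\|^3+q_i^2+\Sigma_i\Big)\Big\}.
$$

The remaining term of $D_i(z)$ is centered, bounded by a constant, and conditionally independent of $\Pi_i$. Its exponential therefore has conditional mean at most $\exp\{C\,\mathbf E\|\widehat Q_i\|^2\}$. Take

$$
\epsilon_i=C\Big(\sum\|\rho\|^3+q_i^2+\Sigma_i+\mathbf E\|\widehat Q_i\|^2\Big)
$$

and apply (A.6) and (A.7). □

*Proof of the theorem.* Positivity follows from (3.3) and the stop order. A block has at most $2+2\lceil\sum_tw(t)\rceil$ trades. By (A.1), the weights in period $\tau$ sum to at most $CnL_\tau^2$. This proves (a).

For (b), we use the identity

$$
\sum_{i\le nT}f_i(\theta_T^*)-\log\widehat W_T=\sum_{i\le nT}\big(\widehat f_i(\theta_T^*)-\widehat f_i(\psi_{i-1})\big)+\sum_{i\le nT}D_i(\Theta(\theta_T^*)).\tag{A.8}
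$$

For each vertex $z$ of the cube, Lemma A.2 shows that the running product of $\exp\{D_i(z)-\epsilon_i\}$ over regular blocks is a nonnegative supermartingale starting at one. Apply the maximal inequality at each of the $2^{d+d^2}$ vertices, and recall that $D_i$ is affine in $z$. Outside an event of probability $\delta$, we obtain for all $T\ge2L$

$$
\sum_{i\le nT,\ i\text{ regular}}D_i(\Theta(\theta_T^*))\le CTe_n+\log(C/\delta).
$$

On $\mathcal G$, a block is irregular only if $L_\tau^{10}>n^2$. In such a block $D_i(z)\le CL_\tau^2$, by (A.1) and $\Pi_i\ge1/4$. Its whole period contributes at most $CnL_\tau^2\le CL_\tau^{12}/n$. So the irregular blocks contribute at most $CT/n$ in total. Combining these bounds with (A.3), (A.4), (A.8), and Lemma A.1 proves (b).

The same argument shows that, for $x>0$, the probability that $\mathcal G$ occurs and the regret exceeds $\frac d2\log T+C+CTe_n+x$ is at most $e^{-x}$. On $\mathcal G^c$ the regret is at most $CT+nT\log4$. Since $ne^{-\sqrt n}\le Ce_n$, integration gives (c). □

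### A.3 Proof of Theorem 4.1

The upper bounds follow from Theorem 3.1, applied with the largest power of two below $n/C$. For the lower bounds we construct random markets and average over those that belong to $\mathcal X_L$. Notation introduced in this section is local to it.

*Step 1: A common setting.* Fix a strategy that respects the budget and has finite worst-case expected regret. Liquidate it if its wealth reaches zero, and then average it with an equal holding of cash. On $\mathcal X_L$ this adds no trades and at most $\log2$ to the regret. We may therefore assume that wealth is positive on every path.

Let all stocks but the first have constant prices. Let $A_\tau\theta$ put the proportion $\theta_{\iota(\tau)}$ in the first stock and nothing in the others, where $\iota(\tau)$ cycles through $1,\dots,d$. The first log price, now written $Z$, will have quadratic variation $t$. Then $\Omega_t$ is diagonal with entries at least $\lfloor t/d\rfloor$, so conditions 2 and 3 hold.

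Put $X_t=Z_t+t/2$. The target wealths satisfy $dW_t(\theta)=\theta_{\iota(\tau)}W_t(\theta)\,dX_t$ in period $\tau$. Let $\overline W_t$ be the average of $W_t(\theta)$ over the cube $[1/3,2/3]^d$. Extending the integral to $\mathbf R^d$ gives

$$
\overline W_T\le3^d(2\pi)^{d/2}(\det\Omega_T)^{-1/2}W_T^*\le CT^{-d/2}W_T^*.\tag{A.9}
$$

Let $\bar\theta_t$ and $\zeta_t$ be the mean and variance of $\theta_{\iota(\tau)}$ under the density on this cube proportional to $W_t(\theta)$. Then $\bar\theta\in[1/3,2/3]$ and $0\le\zeta\le1/36$. Within a period, Itô's formula gives

$$
d\overline W=\bar\theta\,\overline W\,dX,\qquad d\bar\theta=\zeta\,(dX-\bar\theta\,dt).
$$

Our markets will satisfy

$$
dX=(\bar\theta+a)\,dt+dB,\tag{A.10}
$$

where $B$ is a Brownian motion and the drift $a$ is chosen below. We set $a=0$ after time $T$. Let $b_t$ be the investor's proportion in the first stock, and put $y=b-\bar\theta$. Then

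$$
\log\frac{\widehat W_T}{\overline W_T}=\int_0^Ty\,dB+\int_0^T\big(ya-\tfrac12y^2\big)dt.\tag{A.11}
$$

Cut $[0,T)$ into *pieces* at all trades and all multiples of $1/n$, and let $N$ be the number of pieces. Within a piece the holdings are fixed, so $db=b(1-b)(dX-b\,dt)$. Hence

$$
dy=\big(b(1-b)-\zeta\big)(dB+a\,dt)-b(1-b)y\,dt .
$$

Fix a smooth compactly supported function $\varphi$ with $\varphi(y)=y$ for $|y|\le8$ and $0\le\varphi(y)/y\le1$ for $y\neq0$. Put $u=\varphi(y)$. Within a piece,

$$
du=\sigma\,dB+\beta\,dt,\qquad|\sigma|\le C,\qquad|\beta|\le C(1+|a|),\qquad\sigma\ge\tfrac18\ \text{ if }|y|\le\tfrac1{10}.\tag{A.12}
$$

The last bound holds because $\bar\theta(1-\bar\theta)-\zeta\ge7/36$ and $|b(1-b)-\bar\theta(1-\bar\theta)|\le|y|(1/3+|y|)$.

Let $\mathcal E$ be the event that the market lies in $\mathcal X_L$. In both constructions the market will be independent of the seed, and $\mathbf P(\mathcal E)\ge3/4$. The trading budget then gives

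$$
\mathbf E[N;\mathcal E]\le2nT.\tag{A.13}
$$

The worst-case expected regret is at least the expected regret conditional on $\mathcal E$. By (A.9), it therefore suffices to prove

$$
\mathbf E\big[\log(\widehat W_T/\overline W_T);\mathcal E\big]\le C-cTe_n,\tag{A.14}
$$

with $e_n=\log^2n/n$ for randomized strategies and $e_n=\log n/\sqrt n$ for deterministic ones.

*Step 2: Randomized strategies.* Take $B$ independent of the seed. Let

$$
S=\lfloor\tfrac14\log_2n\rfloor,\qquad\epsilon=c_0S/n,\qquad h_j=4^{-j}/n\quad(1\le j\le S).
$$

The constant $c_0\in(0,1)$ is chosen at the end, and the constants $C$ below do not depend on it. Define Ornstein–Uhlenbeck processes by

$$
dO_j=-h_j^{-1}O_j\,dt+h_j^{-1/2}dB,\qquad O_j(0)=0,
$$

and put

$$
k_j=\frac1{1+O_j^2},\qquad Y_j=\epsilon\sqrt{h_j}\arctan O_j,\qquad a_j=-\frac{\epsilon}{\sqrt{h_j}}O_j(k_j+k_j^2).
$$

Then

$$
dY_j=a_j\,dt+\epsilon k_j\,dB,\qquad|a_j|\le\epsilon/\sqrt{h_j},\qquad|Y_j|\le2\epsilon\sqrt{h_j}.
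$$

Set $a=\sum_ja_j$. For large $n$ we have $|a|\le2Sn^{-1/4}\le1$. Within each period $\bar\theta_t$ is a Lipschitz function of $X_t$, with derivative $\zeta_t$. So (A.10) has a unique solution adapted to $B$. By Lemma 2.1, $\mathbf P(\mathcal E)\ge3/4$ when $L_0$ is large enough. Since $0\le k_j\le1$ and $\mathbf Ek_j\ge1-\mathbf EO_j^2\ge1/2$, we have

$$
\mathbf E[k_j(t);\mathcal E]\ge1/4.\tag{A.15}
$$

Because $|y-u|\le y^2/8$, we have $ya\le ua+y^2/8$. To estimate $\int ua\,dt$, consider a piece of length $\ell\le1/n$. Let $u^*$ be the supremum of $|u|$ on it, and let $o$ be the oscillation of $u$ on it. Let $\chi_j(t)$ be the indicator that more than $h_j$ has elapsed since the current piece began.

The part of the piece where $\chi_j=0$ contributes at most $\epsilon u^*\min(h_j,\ell)/\sqrt{h_j}$ to $\int ua_j\,dt$. The remaining part is nonempty only if $h_j<\ell$. There we integrate by parts:

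$$
ua_j\,dt=d(uY_j)-(\epsilon uk_j+\sigma Y_j)\,dB-\beta Y_j\,dt-\epsilon\sigma k_j\,dt.\tag{A.16}
$$

The boundary term is at most $4\epsilon u^*\sqrt{h_j}$. Since the $h_j$ form a geometric sequence, the initial parts and the boundary terms sum over $j$ to at most $C\epsilon u^*\sqrt\ell$, with no factor of $S$. Also,

$$
u^*\sqrt\ell\le\Big(\int_{\rm piece}y^2dt\Big)^{1/2}+\frac o{\sqrt n},
$$

and hence

$$
C\epsilon u^*\sqrt\ell\le\frac18\int_{\rm piece}y^2dt+\frac{o^2}n+C\epsilon^2.\tag{A.17}
$$

The pieces are bounded by stopping times. By (A.12) and Doob's inequality, the $k$th piece satisfies $\mathbf Eo_k^2\le C\,\mathbf E\ell_k$, where both variables are set to zero if there is no $k$th piece. Summing over $k$ gives

$$
\mathbf E\sum_{\rm pieces}o^2\le CT.\tag{A.18}
$$

We turn to the other terms of (A.16). The terms $\beta Y_j$ contribute at most $C\epsilon T$ in all. By (A.12), $\sigma\ge1/8-Cy^2$ everywhere. Moreover, $\sum_j\int_0^T(1-\chi_j)\,dt\le N\sum_jh_j\le N/n$. For large $n$, so that $CS\epsilon\le1/8$, it follows that

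$$
-\epsilon\sum_j\int_0^T\chi_j\sigma k_j\,dt\le-\frac\epsilon8\sum_j\int_0^Tk_j\,dt+\frac{\epsilon N}n+\frac18\int_0^Ty^2dt.\tag{A.19}
$$

The stochastic integrals in (A.11) and (A.16) combine into the continuous local martingale

$$
\mathcal M=\int\Big(y-\sum_j\chi_j(\epsilon uk_j+\sigma Y_j)\Big)dB.
$$

Its integrand is at most $(1+S\epsilon)|y|+C\epsilon$ in absolute value. So $\langle\mathcal M\rangle_T\le4\int_0^T y^2dt+C\epsilon T$ for large $n$.

Of the term $-\frac12\int y^2dt$ in (A.11), we have used three portions of $\frac18\int y^2dt$. The remaining portion is at most $-\frac1{32}\langle\mathcal M\rangle_T+C\epsilon T$. Collecting terms, we obtain

$$
\log\frac{\widehat W_T}{\overline W_T}\le\Big(\mathcal M_T-\frac{\langle\mathcal M\rangle_T}{32}\Big)+C\epsilon^2N+\frac{\epsilon N}n+\frac1n\sum o^2+C\epsilon T-\frac\epsilon8\sum_j\int_0^Tk_j\,dt .
$$

The process $\exp\{(\mathcal M-\langle\mathcal M\rangle/32)/16\}$ is a supermartingale. Hence the positive part of the first bracket has mean at most $16$. Using (A.13), (A.15), and (A.18), we find

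$$
\mathbf E\Big[\log\frac{\widehat W_T}{\overline W_T};\mathcal E\Big]\le16+\frac Tn\Big(Cc_0^2S^2+C(1+S)-\frac{c_0S^2}{32}\Big).
$$

Choose $c_0$ small and then $n$ large. This proves (A.14), and with it (4.1).

*Step 3: Deterministic strategies.* Now $y$ is a nonanticipating functional of $X$. Put $\eta=n^{-1/4}$ and $\delta=1/(100\sqrt n)$, and let $\operatorname{clip}(x)=\max(-1,\min(1,x))$. Define $Y$ and $a$ on $[0,T]$ by $Y_0=0$ and

$$
\dot Y=-(\log n)\,\mathbf 1\{|y|\le\eta\}\operatorname{clip}\Big(\frac{y+Y}\delta\Big),\qquad a=\dot Y-\mathbf 1\{|y|>\eta\}\operatorname{sgn}y .
$$

Keep $Y$ constant after $T$. The differential equation is Lipschitz in $Y$, so $a$ is a bounded nonanticipating functional of $X$. Girsanov's theorem supplies a law under which (A.10) holds.

We first check that $\mathbf P(\mathcal E)\ge3/4$. Whenever $|Y|>\eta$ we have $Y\dot Y\le0$, and therefore $|Y|\le\eta$ at all times. An increment of $Y$ over time $1/\nu$ is thus at most

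$$
\min\Big(2\eta,\frac{\log n}\nu\Big)\le\frac{4(1+\log\nu)}\nu
$$

in absolute value, as one sees by treating $\nu\le n^{1/4}$ and $\nu>n^{1/4}$ separately. The squares of these increments sum to at most $16\omega(\nu)^2$ in each period. By the Cauchy–Schwarz inequality and the first bound in (A.1), the number $L_\tau$ for $Z$ is at most an absolute constant times the number $L_\tau$ for $Z-Y$. The process $Z-Y$ has unit volatility and drift bounded by $2$. Lemma 2.1 now gives the claim, for $L_0$ large enough.

Put $z=u+Y$. Define $\lambda_t=1$ if $|y_t|>\eta$, and $\lambda_t=\min(1,z_t^2/\delta^2)$ otherwise. If $|y|>\eta$, then $\dot Y=0$ and $ya=-|y|\le-\delta\log n$ for large $n$. If $|y|\le\eta$, then $u=y$ and

$$
ya=z\dot Y-Y\dot Y\le-\lambda\,\delta\log n-Y\dot Y .
$$

Since $\int_0^TY\dot Y\,dt=Y_T^2/2\ge0$, we conclude that

$$
\int_0^Tya\,dt\le-\delta\log n\int_0^T\lambda\,dt.\tag{A.20}
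$$

It remains to show that $\int\lambda\,dt$ is of order $T$. Let $\Phi(z)=\delta^2(1-\cos(z/\delta))$, so that $0\le\Phi\le2\delta^2$ and $|\Phi'|\le\delta$. From (A.12) and $\cos x\ge1-2\min(1,x^2)$, we get

$$
\sigma^2\Phi''(z)\ge\tfrac1{64}-C\lambda
$$

once $\eta\le1/10$. Within a piece the drift of $z$ is at most $C\log n$ in absolute value. Apply Itô's formula to $\Phi(z)$ on each piece and sum, to obtain

$$
2\delta^2N\ge\int_0^T\Phi'(z)\sigma\,dB-C\delta T\log n+\frac T{128}-C\int_0^T\lambda\,dt .
$$

The stochastic integral has mean absolute value at most $C\delta\sqrt T$. Taking expectations over $\mathcal E$ and using (A.13), we find for large $n$

$$
C\,\mathbf E\Big[\int_0^T\lambda\,dt;\mathcal E\Big]\ge\Big(\frac3{512}-\frac4{10^4}-C\delta\log n\Big)T\ge\frac T{256}.
$$

Finally, the positive part of $\int_0^T y\,dB-\frac12\int_0^T y^2dt$ has mean at most one, by the exponential supermartingale. Hence (A.11) and (A.20) give

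$$
\mathbf E\big[\log(\widehat W_T/\overline W_T);\mathcal E\big]\le1-cT\frac{\log n}{\sqrt n}.
$$

This proves (A.14), and with it (4.2). □
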